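# A SHORT COVERAGE PROOF FOR A NESTED SIMULATION VALUE-AT-RISK INTERVAL WITH NORMAL INNER SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nested simulation can supply confidence intervals (CIs) for Value-at-Risk (VaR) when portfolio losses have no closed form. Zhu, Liu, and Kuang (2025) built such an interval by screening scenarios and resampling the survivors, and showed that it is asymptotically valid. We give a short, self-contained proof of their theorem in the same setting: the loss distribution is continuous at VaR, and the inner samples and their paired differences are normal. The proof follows only a few scenarios on each side of VaR. Each has a sample mean on the correct side with probability at least one half, and one success on each side is enough for coverage. Neither empirical likelihood theory nor an inner-level limit theorem is needed. The argument also shows that only the outer-level error probability remains in the asymptotic bound.

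## 1 INTRODUCTION

Financial institutions commonly report risk through VaR, a quantile of the portfolio loss. When the loss in a market scenario must itself be estimated by simulation, sampling takes place at two levels: scenarios are drawn first, and losses are then drawn within each scenario. Gordy and Juneja (2010) studied how a budget should be divided between these levels for point estimation.

An interval estimate has to account for the noise at both levels. Lan et al. (2010) did this for expected shortfall by combining empirical likelihood with pairwise screening. For quantiles, Yi and Xie (2017) developed a budget allocation method in the setting of input uncertainty, and Zhang et al. (2022) obtained CIs from a central limit theorem (CLT).

The closest work is Zhu, Liu, and Kuang (2025), hereafter ZLK, whose Theorem 1 is our subject. Their proof, the only earlier one we know, uses two lemmas and three propositions. It represents VaR as an *M*-estimate (Baysal and Staum 2008), applies the empirical likelihood theorem of Owen (1990), and converts the resulting region into a range of order statistics. It then invokes Lan et al. (2010) to retain that whole range through screening. Finally, it shows that the CI covers the true means of all survivors at once. This last step uses an inner-level CLT, consistency of sample variances, and eventual identification of the two extreme scenarios.

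Covering VaR requires much less. It suffices that one surviving sample mean is at most VaR and another is at least VaR, and a coin-tossing bound shows that this is likely. Only about $2\log_2 n$ of the $n$ scenarios then need to survive, and the CLT for a binomial count locates them. Under the continuity and normality assumptions of Section 3, we recover the theorem of ZLK with the better level $1-\alpha_{\text{out}}$ in place of $1-\alpha_{\text{out}}-\alpha_{\text{screen}}-\alpha_{\text{est}}$. The outer and inner sample sizes may grow at any relative rate.

The ingredients are classical. The coin-tossing bound is the argument behind order-statistic intervals for a median (Thompson 1936) and the HulC method (Kuchibhotla et al. 2024). The link between empirical likelihood intervals for quantiles and the binomial sign test is well known (Chen and Hall 1993), and our expansion of the likelihood ratio is the binomial case of Wilks (1938). Controlling screening by a union bound over wrong comparisons follows Lan et al. (2010). Our contribution is to apply the coin-tossing bound to the scenarios adjacent to VaR, which removes the need to estimate any scenario accurately.

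Section 2 recalls the procedure, Section 3 gives the proof, and Section 4 concludes. Appendix A treats two other readings of the model and is not needed for the main result.

## 2 THE PROCEDURE FOR VAR CONFIDENCE INTERVALS

Let $\mathbf Z$ be a risk scenario and $X$ a simulated loss. Write $F_V$ for the distribution function of $V(\mathbf Z)=\mathbb E[X\mid\mathbf Z]$. For $p\in(0,1)$, the target is

$$q=\mathrm{VaR}_{1-p}=\inf\{x:F_V(x)\ge 1-p\}.$$

Split $\alpha\in(0,1)$ into positive parts $\alpha_{\text{out}}+\alpha_{\text{screen}}+\alpha_{\text{est}}$. Given deterministic sample sizes $n$ and $m'\ge2$ and a budget $\Gamma>nm'$, the procedure of ZLK runs as follows.

1. **Outer Scenario Generation.** Draw independent copies $\mathbf Z_1,\dots,\mathbf Z_n$ of $\mathbf Z$. Their unobserved means are $V_i=V(\mathbf Z_i)$.

2. **First-Stage Inner Sampling.** Given the scenarios, draw $m'$ independent replications $(X_{1,l},\dots,X_{n,l})$, using common random numbers within each replication. Let $S^2_{i,m'}$ be the sample variance in scenario $i$.

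3. **Scenario Screening.** Let $k_{\min}$ and $k_{\max}$ be the least and greatest members of

   $$K=\left\{k\in\{1,\dots,n-1\}:\Lambda_n(k)\le\chi^2_{(1),1-\alpha_{\text{out}}}\right\},\qquad \Lambda_n(k)=2k\log\frac{k}{n(1-p)}+2(n-k)\log\frac{n-k}{np}.$$

   Put

   $$\beta=\frac{\alpha_{\text{screen}}}{(k_{\max}+1)(n-k_{\max}-1)+(k_{\min}-1)(n-k_{\min}+1)},\qquad d=t_{m'-1,1-\beta}.$$

   Let $T_{i,j}=\sqrt{m'}\,\overline D_{i,j}/S_{D_{i,j}}$, where $\overline D_{i,j}$ and $S_{D_{i,j}}$ are the sample mean and standard deviation of the differences $X_{i,l}-X_{j,l}$. Define

   $$B_i=\#\{j\ne i:T_{i,j}>d\},\qquad B_i'=\#\{j\ne i:T_{i,j}<-d\},$$

   and retain the scenarios in $\mathcal I=\{i:B_i\le k_{\max},\ B'_i\le n-k_{\min}\}$.

4. **Restarting and Second-Stage Inner Sampling.** Independently for each $i\in\mathcal I$, draw

   $$m_i=\left\lfloor(\Gamma-nm')\frac{S^2_{i,m'}}{\sum_{j\in\mathcal I}S^2_{j,m'}}\right\rfloor$$

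   fresh independent losses. Denote their sample mean and standard deviation by $\overline X_i$ and $S_i$.

5. **Constructing the Interval.** If $u$ minimizes and $v$ maximizes $\overline X_i$ over $\mathcal I$, return the endpoints

   $$\hat L=\overline X_u-z_{1-\alpha_{\text{est}}/2}\frac{S_u}{\sqrt{m_u}},\qquad \hat U=\overline X_v+z_{1-\alpha_{\text{est}}/2}\frac{S_v}{\sqrt{m_v}}.$$

Here $\chi^2$, $t$, and $z$ denote chi-squared, Student, and standard normal quantiles. The set $K$ is display (1) of ZLK after taking logarithms, and their thresholds $d_1$ and $d_2$ both equal $d$. If $S_{D_{i,j}}=0$, we take $T_{i,j}$ to be $-\infty$, $0$, or $+\infty$ according to the sign of $\overline D_{i,j}$.

Let $G$ be the event that every survivor receives at least two second-stage samples, as Step 5 requires. A run that produces no interval counts as a failure to cover. The notation $\mathbf m\to\infty$ means that $\min_{i\in\mathcal I}m_i\to\infty$ in probability, so it implies $\mathbb P(G)\to1$.

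## 3 THEORETICAL GUARANTEES

**Assumption 1** $F_V$ is continuous at $q$, and hence $F_V(q)=1-p$.

**Assumption 2** Given the scenarios, the losses and the paired differences $X_{i,l}-X_{j,l}$ are normally distributed.

ZLK also require $F_V$ to be continuous everywhere and strictly increasing at $q$, which we do not need. They word their normality assumption scenario by scenario, but their screening guarantee rests on exact paired $t$-tests. We have therefore made normality of the differences explicit; see also Appendix A.

**Lemma 1.** *Suppose that the losses in each scenario are normal. Let $a$ and $b$ count the survivors with $V_i\le q$ and $V_i>q$, respectively, and let $\mathcal F$ be generated by the scenarios and first-stage samples. Then, on $G$,*

$$\mathbb P\left(q\notin[\hat L,\hat U]\mid\mathcal F\right)\le2^{-a}+2^{-b}.$$

*Proof.* Given $\mathcal F$, the set $\mathcal I$ and the sizes $m_i$ are fixed, and the $\overline X_i$ are independent normal variables with means $V_i$. Since $\hat L\le\min_{i\in\mathcal I}\overline X_i$, the event $\hat L>q$ forces $\overline X_i>V_i$ for all $a$ survivors with $V_i\le q$. This has probability at most $2^{-a}$. Likewise, $\hat U<q$ forces $\overline X_i<V_i$ for the other $b$ survivors, which has probability at most $2^{-b}$. □

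Lemma 1 reduces the problem to finding a few survivors on each side of $q$. We look among the scenarios nearest to $q$ in rank. Set

$$N=\#\{i:V_i\le q\},\qquad r=\lceil\log_2n\rceil,\qquad E=\{N-r\in K\text{ and }N+r\in K\}.$$

**Lemma 2.** *Under Assumption 1, $\mathbb P(E)\to1-\alpha_{\text{out}}$ as $n\to\infty$. Moreover, $k_{\min}/n$ and $k_{\max}/n$ tend to $1-p$, and $\beta=O(n^{-2})$.*

*Proof.* As a function on $(0,n)$, $\Lambda_n$ vanishes together with its derivative at $n(1-p)$, and $\Lambda_n''(x)=2n/(x(n-x))$. Taylor's theorem gives

$$\Lambda_n(k)=\frac{(k-n(1-p))^2}{n\,\xi(1-\xi)}\quad\text{for some $\xi$ between $k/n$ and $1-p$.}\tag{1}$$

The count $N$ is binomial with parameters $n$ and $1-p$, so $W_n=(N-n(1-p))/\sqrt{np(1-p)}$ is asymptotically standard normal. In particular, $(N\pm r)/n\to1-p$ in probability. Since $r=o(\sqrt n)$, (1) shows that both $\Lambda_n(N-r)$ and $\Lambda_n(N+r)$ equal $W_n^2+o_{\mathbb P}(1)$. Their maximum is thus asymptotically $\chi^2_{(1)}$, which proves the first claim. It follows that $K$ is nonempty for large $n$.

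By (1), every $k\in K$ satisfies $(k-n(1-p))^2\le n\chi^2_{(1),1-\alpha_{\text{out}}}$. Hence $k_{\min}/n$ and $k_{\max}/n$ tend to $1-p$, and the denominator of $\beta$ is asymptotic to $2p(1-p)n^2$. □

On $E$, the $r$ nearest scenarios on each side of $q$ have ranks between $k_{\min}$ and $k_{\max}$. Only a wrong comparison can eliminate one of them, and this gives the theorem.

**Theorem 1** *Under Assumptions 1 and 2, there is a sequence $\varepsilon_n\to0$, depending only on $p$, $\alpha_{\text{out}}$, and $\alpha_{\text{screen}}$, such that for all large $n$ and all $m'\ge2$ and $\Gamma>nm'$,*

$$\mathbb P\left(\mathrm{VaR}_{1-p}\in[\hat L,\hat U]\right)\ge1-\alpha_{\text{out}}-\varepsilon_n-\mathbb P(G^c).$$

*In particular, as $n\to\infty$ and $\mathbf m\to\infty$ at any relative rate, with $m'$ fixed or varying,*

$$\liminf\ \mathbb P\left(\mathrm{VaR}_{1-p}\in[\hat L,\hat U]\right)\ge1-\alpha_{\text{out}}>1-\alpha.$$

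*Proof.* Take $n$ large enough that $0<\beta<1/2$, so that $d>0$. Condition on the scenarios and relabel them so that $V_1\le\dots\le V_n$.

Call a pair $i<j$ *wrong* if $T_{i,j}>d$. Each pair is wrong with probability at most $\beta$. Indeed, if the paired differences have positive variance, then

$$T_{i,j}\le\frac{\sqrt{m'}\left(\overline D_{i,j}-(V_i-V_j)\right)}{S_{D_{i,j}}}\sim t_{m'-1},$$

and otherwise $T_{i,j}\le0$ almost surely.

If $i$ belongs to no wrong pair, then $B_i\le i-1$ and, because $T_{i,j}=-T_{j,i}$, also $B'_i\le n-i$. Such an index survives whenever $k_{\min}\le i\le k_{\max}$.

On $E$, the $2r$ indices $N-r+1,\dots,N+r$ lie in this range. They belong to at most $2rn$ pairs, so they all survive except with probability at most $2rn\beta$. When they do, Lemma 1 applies on $G$ with $a,b\ge r$. Taking expectations,

$$\mathbb P\left(q\notin[\hat L,\hat U]\right)\le\mathbb P(E^c)+2rn\beta+\mathbb P(G^c)+2^{1-r}.\tag{2}$$

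By Lemma 2, $\mathbb P(E^c)\to\alpha_{\text{out}}$ and $2rn\beta+2^{1-r}=O(n^{-1}\log n)$. These terms depend only on $n$, $p$, $\alpha_{\text{out}}$, and $\alpha_{\text{screen}}$, which completes the proof. □

Theorem 1 contains the coverage theorem of ZLK, whether the limits are taken jointly or $\mathbf m\to\infty$ is taken first.

## 4 CONCLUSIONS

Under continuity at VaR and normality of the inner samples and their paired differences, coverage of the ZLK interval follows from a coin-tossing bound, the binomial CLT, and a union bound over $t$-tests. In this setting the screening and estimation terms in the bound vanish, and two second-stage samples per survivor suffice for asymptotic validity. The proof does not use the standard-error margins in Step 5 either. These conclusions concern coverage only; we make no claim about the width of the interval.

## A TWO OTHER READINGS OF THE MODEL

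**Dependent second-stage samples.** ZLK prescribe common random numbers only in the first stage, so Step 4 samples the survivors independently. Their second-stage argument lets $\mathbf m\to\infty$ with the surviving set fixed and does not use this independence. In that order of limits, we do not need it either.

Fix $n$ and $m'$. On $E$, Assumption 1 gives $V_N<q<V_{N+1}$ almost surely. If these two scenarios survive, the law of large numbers gives $\overline X_N<q<\overline X_{N+1}$ with conditional probability tending to one as $\mathbf m\to\infty$. By bounded convergence, the last term of (2) may be replaced by one that vanishes in this limit. Letting $n\to\infty$ then gives the level $1-\alpha_{\text{out}}$ as before.

**Normality within each scenario only.** Suppose that Assumption 1 holds and that the losses are normal, but their paired differences need not be. The $t$-tests are then no longer exact. Coverage still holds if $m'$ is fixed and the statistics $T_{i,j}$ are almost surely finite, as they are whenever ZLK's formula has a nonzero denominator.

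Keep the scenarios in their order of generation. For a fixed simulation model, the $T_{i,j}$ with $i\ne j$ share one distribution that does not depend on $n$. Since $\beta\to0$, we have $d\to\infty$. Markov's inequality and Lemma 2 give

$$\mathbb P(i\notin\mathcal I)\le\left(\frac{n}{k_{\max}+1}+\frac{n}{n-k_{\min}+1}\right)\mathbb P(|T_{1,2}|>d)\to0.$$

Thus, for any fixed $s$, the first $s$ scenarios all survive with probability tending to one. The number $M$ of them with $V_i\le q$ is binomial with parameters $s$ and $1-p$. By Lemma 1, as $n\to\infty$ and $\mathbf m\to\infty$,

$$\limsup\ \mathbb P\left(q\notin[\hat L,\hat U]\right)\le\mathbb E\left[2^{-M}+2^{-(s-M)}\right]=\left(\frac{1+p}{2}\right)^s+\left(1-\frac p2\right)^s.$$

Letting $s\to\infty$ shows that coverage tends to one. In this regime, screening removes only a vanishing fraction of the scenarios, which is why Theorem 1 also allows $m'$ to grow.

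## REFERENCES

Baysal, R. E., and J. Staum. 2008. "Empirical Likelihood for Value-at-Risk and Expected Shortfall". *Journal of Risk* 11(1):3–32.

Chen, S. X., and P. Hall. 1993. "Smoothed Empirical Likelihood Confidence Intervals for Quantiles". *The Annals of Statistics* 21(3):1166–1181.

Gordy, M. B., and S. Juneja. 2010. "Nested Simulation in Portfolio Risk Measurement". *Management Science* 56(10):1833–1848.

Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman. 2024. "The HulC: Confidence Regions from Convex Hulls". *Journal of the Royal Statistical Society Series B* 86(3):586–622. arXiv:2105.14577.

Lan, H., B. L. Nelson, and J. Staum. 2010. "A Confidence Interval Procedure for Expected Shortfall Risk Measurement via Two-Level Simulation". *Operations Research* 58(5):1481–1490.

Owen, A. 1990. "Empirical Likelihood Ratio Confidence Regions". *The Annals of Statistics* 18(1):90–120.

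Thompson, W. R. 1936. "On Confidence Ranges for the Median and Other Expectation Distributions for Populations of Unknown Distribution Form". *The Annals of Mathematical Statistics* 7(3):122–128.

Wilks, S. S. 1938. "The Large-Sample Distribution of the Likelihood Ratio for Testing Composite Hypotheses". *The Annals of Mathematical Statistics* 9(1):60–62.

Yi, Y., and W. Xie. 2017. "An Efficient Budget Allocation Approach for Quantifying the Impact of Input Uncertainty in Stochastic Simulation". *ACM Transactions on Modeling and Computer Simulation* 27(4):1–23.

Zhang, K., G. Liu, and S. Wang. 2022. "Bootstrap-Based Budget Allocation for Nested Simulation". *Operations Research* 70(2):1128–1142.

Zhu, Q., G. Liu, and X. Kuang. 2025. "Constructing Confidence Intervals for Value-at-Risk via Nested Simulation". In *Proceedings of the 2025 Winter Simulation Conference*. https://www.informs-sim.org/wsc25papers/inv133.pdf.
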